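# Non-convergence of Sign-adaptive Hebbian-like Learning Rules for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

Hyvärinen and Oja showed that almost any non-linearity makes the independent components locally stable under Hebbian-like learning, if each neuron estimates the sign of its learning term. We determine when a symmetric network of such neurons is guaranteed to converge at all. We consider smooth even contrasts of polynomial growth, bounded sources, and signs that adapt faster than the weights. The averaged rule converges for all sources and network sizes if and only if the contrast is a multiple of one Hermite polynomial, up to a quadratic term. For every non-polynomial contrast, including log cosh, we construct three log-concave sources on which one of two neurons alternates forever between small neighbourhoods of two independent components. This happens from all but an arbitrarily small fraction of the initial values. With suitable sources and initial values, larger networks with such contrasts imitate any prescribed smooth flow entering a ball, to any fixed accuracy. The negative results also hold, with high probability, for the on-line algorithm with small, annealed learning rates.

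*Key words:* Independent Component Analysis, Hebbian learning, sign adaptation, non-convergence, Hermite polynomials, relay systems.

## 1 Introduction

### 1.1 Independent Component Analysis

In Independent Component Analysis (ICA), whitened data have the form $x=As$. The matrix $A=(a_1,\dots,a_n)$ is orthogonal, and the sources $s_i$ are independent, with zero mean and unit variance. A neuron with weight vector $w=\pm a_i$ outputs an independent component (IC).

Throughout, the sources are bounded, and the contrast $F$ is an even $C^3$ function whose second derivative grows at most polynomially. We write

$$f=F',\qquad \psi(y)=yf(y)-f'(y).$$

Theorem 1 of Hyvärinen and Oja [9] states that $\pm a_i$ is a local maximum of $E\{F(w^Tx)\}$ on the unit sphere if $E\{\psi(s_i)\}>0$, and a local minimum if $E\{\psi(s_i)\}<0$. So Hebbian learning stabilizes some ICs, and anti-Hebbian learning stabilizes others.

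### 1.2 Learning with Adapted Signs

The universal learning rule of [9] lets each neuron find its own sign. For $p\le n$ neurons with weight matrix $W=(w_1,\dots,w_p)$, it reads

$$W(t+1)=W+\mu_t\,x f(x^TW)\,\mathrm{diag}(\mathrm{sign}\,c_j)+\alpha W(I-W^TW),\tag{1}$$

$$c_j(t+1)=c_j+\lambda_t\,[\psi(w_j^Tx)-c_j].\tag{2}$$

The right-hand sides are evaluated at time $t$. The inputs are i.i.d., $0<\alpha<1$, $c_j(0)=0$, and $W(0)$ has orthonormal columns.

As far as local stability goes, $F$ is almost arbitrary. We ask how much of this freedom is left under a very weak global requirement: the weights should converge to *something*, right or wrong. Only the Hermite polynomials are left. In particular, the robust contrasts recommended in [9] all fail.

Section 2 reviews earlier work, and Section 3 states the results. They are discussed in Section 4, and the mechanism is illustrated in Section 5. Section 6 concludes. The proofs are in the Appendices.

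## 2 Fixed Signs vs. Adapted Signs

With fixed signs $\sigma_j$, rule (1) is on average a gradient ascent of $\sum_j\sigma_jE\{F(w_j^Tx)\}$. Accordingly, work on the failure of ICA rules has concentrated on unwanted stationary points. The one-unit kurtosis contrast has no spurious maxima [5]. Spurious optima do occur for entropy [16], and Wei [17] found spurious attractive fixed points of FastICA with the tanh and Gaussian non-linearities. Rattray [13] showed that noise can hold rule (1), with fixed signs, near a poor state. A recent account of local stability and the sign criterion is [8]. Cox and Adams [4] observed oscillations numerically, but in rules corrupted by crosstalk between synapses.

With adapted signs, the ascent property itself is in doubt. The contrast of [9] is $|E\{F(y)\}-E\{F(\nu)\}|$, with $\nu$ standard Gaussian, whereas the sign is taken from $E\{\psi(y)\}$. The same switching statistic is used in extended infomax [10]. We know of no earlier proof that this mismatch can prevent convergence.

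Several ideas below are borrowed. Relay oscillations and sliding motions are classical [7,15], and our passage to the on-line rule follows the approach of [2]. Realizing prescribed dynamics within a special class of equations is an established theme, for example in learning in games [1]. The use of linear control theory for that purpose is in the spirit of [6]. The gap argument in Lemma 3 is a form of a theorem of Macintyre [12].

## 3 Global Behaviour of the Universal Learning Rule

### 3.1 The Averaged Rule

For a unit vector $w$, put

$$G(w)=(I-ww^T)E\{xf(w^Tx)\},\qquad C(w)=E\{\psi(w^Tx)\}.$$

Let $P_W(Y)=Y-\tfrac12W(W^TY+Y^TW)$ be the tangent projection of the manifold $W^TW=I$. The *averaged rule* is

$$\dot W=P_W\big(\sigma_1G(w_1),\dots,\sigma_pG(w_p)\big),\qquad \sigma_j\in \mathrm{Sgn}\,C(w_j).\tag{3}$$

Here $\mathrm{Sgn}$ is the sign function with $\mathrm{Sgn}\,0=[-1,1]$. A solution is an absolutely continuous path that satisfies (3) almost everywhere. Solutions exist for all time [7], and our statements apply to all of them.

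We say that the on-line rule (1)–(2) is *slow* if its rates are deterministic, positive, and satisfy

$$\lambda_t\le\gamma,\quad \mu_t/\lambda_t\ \text{non-increasing and}\le\gamma,\quad \sum_t\mu_t^2\le\gamma^2,\quad\sum_t\mu_t=\infty.\tag{4}$$

The constant $\gamma>0$ is sufficiently small, depending on $\alpha$, on the example, and on the desired probability. A small constant $\lambda$ with a much smaller, annealed $\mu_t$ is allowed. We compare the on-line rule with (3) on the time scale $\sum_{t'<t}\mu_{t'}$.

We call a source *regular* if it is bounded and symmetric, has a log-concave density, and satisfies $E\{\psi(s_i)\}\ne0$. The local theorem of [9] applies to every regular source.

### 3.2 Learning Functions that Always Converge

Let $He_k$ be the Hermite polynomials, so that $He_4(y)=y^4-6y^2+3$.

**Theorem 1**

*(a) If $F(y)=aHe_k(y)+by^2+c$, then every solution of (3) converges to a single point, for all $p\le n$ and all bounded sources.*

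*(b) For every other $F$, there are three regular sources and a non-empty open set of initial values of two neurons from which no solution of (3) converges. From these initial values, the slow on-line rule fails to converge with probability arbitrarily close to one.*

### 3.3 A Network of Two Neurons

The oscillation constructed for Theorem 1(b) is small. For non-polynomial contrasts it can be made large and almost unavoidable.

**Theorem 2** *Assume that $F$ is not a polynomial, and let $\varepsilon>0$. There are three regular sources, and a set of initial values of two neurons with uniform measure at least $1-\varepsilon$, from which every solution of (3) behaves as follows.*

- *One neuron eventually stays within $\varepsilon$ of $\pm a_3$.*
- *The other neuron comes within $\varepsilon$ of $\pm a_1$ at arbitrarily large times, and also within $\varepsilon$ of $\pm a_2$ at arbitrarily large times.*

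*The slow on-line rule, started uniformly at random, behaves in the same way with probability at least $1-2\varepsilon$.*

This covers both learning functions simulated in [9], namely $\tanh(2y)$ and $y\exp(-y^2/2)$.

### 3.4 A Network of Many Neurons

Larger networks can imitate arbitrary dynamics, even when there are as many neurons as sources. Let $D\subset(0,\infty)^d$ be a closed ball. Let $Z$ be a $C^1$ vector field on $\mathbb R^d$ that points strictly inwards on the boundary of $D$, and denote its flow by $Z^t$.

**Theorem 3** *Assume that $F$ is not a polynomial, and let $\varepsilon,T>0$. There exist $n$ regular sources (for some $n$), a time scale $\tau>0$, an open set $U$ of orthogonal $n\times n$ matrices, and a read-out*

$$R(W)=(|b_1^Tw_1|,\dots,|b_d^Tw_1|),\qquad b_j\in\mathbb C^n,$$

*with $R(U)=\mathrm{int}\,D$, such that the following holds. For every solution of (3) starting in $U$, the path $r(t)=R(W(\tau t))$ satisfies*

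$$r(jT)\in D,\qquad \sup_{0\le t\le T}\|r(jT+t)-Z^t(r(jT))\|<\varepsilon\qquad\text{for all } j=0,1,2,\dots$$

*The same holds for the slow on-line rule with probability at least $1-\varepsilon$.*

For instance, $Z$ may be the Lorenz system, after an affine change of coordinates.

## 4 Discussion

### 4.1 Would a better choice of the sign help?

It would not, if the sign is a function of the distribution of the neuron's own output $y$. Suppose such a function selects the stabilizing sign for every bounded source with $E\{\psi(s_i)\}\neq0$. Every output distribution is itself a possible source distribution. By Theorem 1 of [9], the function must therefore equal $\mathrm{sign}\,E\{\psi(y)\}$ whenever this is non-zero. Its averaged trajectories are then solutions of (3), and our theorems apply to them.

### 4.2 Scope of the results

Our sources depend on $F$, are close to Gaussian, and are obtained by an approximation argument. The examples survive all sufficiently small uniform changes of $G$ and $C$, but we do not claim that they are typical of real data. The motion in Theorem 3 takes place in a small region of weight space. Theorem 1(a) asserts convergence, not separation. For polynomial contrasts, we have not shown that Theorem 1(b) also holds with $p=n$.

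## 5 An Illustration

Here is an informal description of Theorem 2. One neuron is held near $a_3$ as if by a stiff spring. The other slides along the orthogonal circle, between $a_1$ and $a_2$. Through the orthogonalizing feedback, its learning term also bends the spring slightly. If $X$ is the bending and $Y$ the position on the circle, then approximately

$$\dot X=\tfrac12(\sigma-X),\qquad \dot Y=\theta\sigma,\qquad\sigma=\mathrm{sign}(X-Y),$$

with $\theta$ small. The bending quickly approaches $\sigma$, which confirms the current sign. The sign changes only when $Y$ overtakes $X$, at an end of the arc, and the neuron then travels back. In this way the feedback gives the sign a memory.

## 6 Conclusion

Sign adaptation makes nearly every non-linearity locally correct. It guarantees convergence of the averaged network only for Hermite polynomials, of which kurtosis is the simplest. With any non-polynomial contrast in our class, a network can learn and forget ICs indefinitely, or imitate a prescribed dynamical system.

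## References

[1] G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. In *Proc. COLT*, 2021.

[2] M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control and Optimization*, 44:328–348, 2005.

[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[4] K. J. A. Cox and P. R. Adams. Hebbian crosstalk prevents nonlinear unsupervised learning. arXiv:0802.2967, 2008.

[5] N. Delfosse and P. Loubaton. Adaptive blind separation of independent sources: a deflation approach. *Signal Processing*, 45:59–83, 1995.

[6] B. Fiedler and P. Poláčik. Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. *Proc. Royal Society of Edinburgh A*, 115:167–192, 1990.

[7] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.

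[8] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

[9] A. Hyvärinen and E. Oja. Independent component analysis by general non-linear Hebbian-like learning rules. *Signal Processing*, 64(3), 1998.

[10] T.-W. Lee, M. Girolami, and T. J. Sejnowski. Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources. *Neural Computation*, 11:417–441, 1999.

[11] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In *Seminari di Geometria 1982–1983*, Bologna, 1984.

[12] A. J. Macintyre. Asymptotic paths of integral functions with gap power series. *Proc. London Math. Society (3)*, 2:286–296, 1952.

[13] M. Rattray. Stochastic trapping in a solvable model of on-line independent component analysis. *Neural Computation*, 14:421–435, 2002.

[14] E. D. Sontag. *Mathematical Control Theory*, 2nd edition. Springer, 1998.

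[15] Ya. Z. Tsypkin. *Relay Control Systems.* Cambridge University Press, 1984.

[16] F. Vrins, D.-T. Pham, and M. Verleysen. Mixing and non-mixing local minima of the entropy contrast for blind source separation. arXiv:cs/0611106, 2006.

[17] T. Wei. A study of the fixed points and spurious solutions of the FastICA algorithm. arXiv:1408.6693, 2014.

## Appendix A: Four Lemmas

By an orthogonal change of coordinates we take $A=I$, so that $a_i=e_i$.

### A.1 Approximate solutions

Consider a system $\dot\xi=V_0(\xi)+\sum_j\sigma_jV_j(\xi)$, $\sigma_j\in\mathrm{Sgn}\,C_j(\xi)$, with $V_j$ and $C_j$ continuous on a compact subset of a Euclidean space. A measurable path in this set is a *$\Delta$-solution* on $[0,T]$ if, for some measurable $\sigma_j(t)\in[-1,1]$,

$$\sup_{t\le T}\Big\|\xi(t)-\xi(0)-\int_0^t\Big(V_0+\sum_j\sigma_jV_j\Big)\Big\|\le\Delta,\qquad\int_0^T\sum_j(|C_j|-\sigma_jC_j)\le\Delta .$$

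A property of paths is *open* if it is preserved by sufficiently small uniform changes of the path.

**Lemma 1** *If all solutions on $[0,T]$ starting in a compact set $K$ have an open property, then for some $\Delta>0$ so do all $\Delta$-solutions starting in $K$.*

*Proof.* Otherwise take counterexamples with $\Delta\to0$. They lie within $\Delta$ of uniformly Lipschitz paths. Along a subsequence, the paths converge uniformly and the $\sigma_j$ converge weakly in $L^2$. The limit is a $0$-solution. Since $|C_j|-\sigma_jC_j\ge0$, it is a solution, and so it has the property. This contradicts openness. ∎

We shall use the inequality

$$|C|-\sigma C\le2|C-c|\qquad\text{for }\sigma\in\mathrm{Sgn}\,c.\tag{5}$$

It shows that solutions of a system with uniformly nearby $V_j$ and $C_j$ are $\Delta$-solutions with small $\Delta$.

### A.2 The on-line rule

Let $Q_t$ be the orthonormal polar factor of $W_t=W(t)$. Regard it as a piecewise constant path that spends time $\mu_t$ at $Q_t$.

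**Lemma 2** *Fix the sources, $\alpha$, and $T,\Delta,\varepsilon>0$. For small enough $\gamma$ in (4), and every initial value, $\|W_t-Q_t\|\le\Delta$ for all $t$. With probability at least $1-\varepsilon$, the path $Q$ is a $\Delta$-solution of (3) on all intervals of length $T$ simultaneously.*

*Proof.* The constants below do not depend on $\gamma$ or on the interval. The map $W\mapsto W+\alpha W(I-W^TW)$ sends each singular value $s$ to $s+\alpha s(1-s^2)$, which has derivative $1-2\alpha$ at $s=1$. Near the manifold it preserves the polar factor. Hence $d_t=\|W_t-Q_t\|$ obeys $d_{t+1}\le qd_t+O(\mu_t)$ for some $q<1$. Thus $d_t=O(\gamma)$, all variables are bounded, and $\sum d_t=O(1)$ over any interval of length $T$.

Let $\mu_tY_t$ be the Hebbian term in (1). The polar map is smooth, with derivative $P_Q$ at $Q$, so

$$Q_{t+1}=Q_t+\mu_tP_{Q_t}(Y_t)+O(\gamma\mu_t).$$

The conditional mean of $P_{Q_t}(Y_t)$ is the field in (3) at $Q_t$, with $\sigma_j=\mathrm{sign}\,c_j(t)$, up to $O(\gamma)$. The deviations from this mean, multiplied by $\mu_t$, sum to a martingale of total variance $O(\gamma^2)$. By Doob's inequality, it stays below $\sqrt\gamma$ with probability $1-O(\gamma)$. This gives the first condition for a $\Delta$-solution.

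For the second, fix $j$ and put $h_t=c_j(t)-C(w_j(t))$, defining $C$ off the sphere by the same formula. Then $h_{t+1}=(1-\lambda_t)h_t+\lambda_t\chi_t+O(d_t+\mu_t)$, where the $\chi_t$ are bounded martingale differences. Squaring gives

$$\lambda_th_t^2\le h_t^2-h_{t+1}^2+2\lambda_t(1-\lambda_t)h_t\chi_t+O(\lambda_t^2+d_t+\mu_t).$$

Multiply by $\mu_t/\lambda_t$ and sum over an interval. The differences contribute at most $O(\gamma)$, because these weights are non-increasing. The last term also contributes $O(\gamma)$, and the martingale is bounded as before. So $\sum\mu_th_t^2=O(\sqrt\gamma)$ on all intervals. Now apply (5) and the Cauchy–Schwarz inequality. ∎

### A.3 Construction of the sources

Given odd continuous functions $g_1,\dots,g_n$ on $[-1,1]$, write $g(w)=(g_i(w_i))_i$, where the $w_i$ are now the coordinates of $w$. The *model* $g$ is system (3) with $C$ and $G$ replaced by

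$$C_g(w)=w^Tg(w),\qquad G_g(w)=g(w)-C_g(w)w.$$

Let $F_k=E\{F(\nu)He_k(\nu)\}$ and $\mathcal K=\{k\ge4:F_k\ne0\}$. All elements of $\mathcal K$ are even. By completeness of the Hermite polynomials, $F$ has the form in Theorem 1(a) exactly when $|\mathcal K|\le1$.

**Lemma 3** *Suppose that $\mathcal K\neq\emptyset$ and each $g_i$ is a linear combination of the powers $t^{k-1}$, $k\in\mathcal K$. Then for every $\Delta>0$ there are regular sources and $\tau>0$ such that*

$$\|\tau G-G_g\|+|\tau C-C_g|<\Delta\quad\text{on the unit sphere.}$$

*If $F$ is not a polynomial, this holds for all odd continuous $g_i$.*

*Proof.* By a small perturbation, assume $g_i(1)\neq0$. Write $g_i(t)=\sum_kk\beta_{ik}t^{k-1}$, and set $q_i=\sum_k\beta_{ik}He_k/F_k$. Let $z$ be a standard Gaussian vector, and let $q(z)=\sum_iq_i(z_i)$.

For $\|w\|=1$ we have $E\{He_k(z_i)\mid w^Tz\}=w_i^kHe_k(w^Tz)$. Integration by parts gives $E\{\psi(\nu)He_k(\nu)\}=kF_k$. Therefore

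$$E\{q(z)F(w^Tz)\}=\sum_{i,k}\beta_{ik}w_i^k,\qquad E\{q(z)\psi(w^Tz)\}=C_g(w).$$

Differentiating the first identity along the sphere gives

$$(I-ww^T)E\{q(z)zf(w^Tz)\}=G_g(w).$$

Approximate each $q_i$ in Gaussian $L^2$ by a smooth, even, compactly supported function $\tilde q_i$ orthogonal to $1$ and $t^2$. This changes the expectations above by an arbitrarily small amount, uniformly in $w$.

Give $s_i$ the density $1+\tilde q_i/\tau$ with respect to the Gaussian law. For large $\tau$, this is a symmetric log-concave law of unit variance. Since $G$ and $C$ vanish for Gaussian data, expanding the product density gives the required approximation, with a further error $O(1/\tau)$.

Finally, condition each source on a large symmetric interval and rescale it to unit variance. As the interval grows, $G$ and $C$ converge uniformly to their previous values. If the total error is below $\min_i|g_i(1)|$, then $C(e_i)\ne0$ for all $i$, and the sources are regular.

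For the last claim we use two facts from [3]. Müntz's theorem says that if $\sum_{k\in\mathcal K}1/k=\infty$, our powers span a dense subspace of the continuous functions on $[0,1]$ vanishing at $0$. Also, the distance in $L^2[0,1]$ from $t^j$ to the span of a set of other powers $t^k$ is

$$(2j+1)^{-1/2}\prod_k\frac{|k-j|}{k+j+1}.$$

Suppose that $\sum_{\mathcal K}1/k<\infty$. Then this distance is positive for $j\in\mathcal K$, with $k$ ranging over the rest of $\mathcal K\cup\{0,2\}$. The function

$$\Psi(t)=E\{F(t+\nu)\}=\sum_kF_kt^k/k!$$

is entire, and is $O((1+|t|)^N)$ on the real line for some $N$. Applying the distance bound to $\Psi(Lt)$ gives $|F_j|L^j=O(L^N)$ as $L\to\infty$. Hence $\mathcal K$ is finite, and $F$ is a polynomial. ∎

**Transfer from models.** After the time change $\tau$, solutions of (3) for these sources are approximate solutions of the model. By Lemma 2, so is the slow on-line rule, with high probability, on all intervals at once. Lemma 1 therefore transfers to both any open property that holds for the model on a bounded time interval, from a compact set of initial values.

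Suppose that this set is the closure of an open set $U$, and that the property includes a return to $U$ after a time bounded away from zero. Then it can be applied again at each return, forever. So it suffices to prove such finite-time statements for models. We drop the subscript $g$ when working with a model.

### A.4 A relay oscillator

Fix $0<\eta\le1/100$. Consider absolutely continuous paths that satisfy

$$\dot X=\tfrac12(\sigma-X)+\epsilon_1,\quad\dot Y=\theta(\sigma+\epsilon_2),\quad\sigma\in\mathrm{Sgn}(X-Y+\epsilon_3),\quad|\epsilon_i(t)|\le\eta,\tag{6}$$

as long as $|X|\le2$ and $|Y|\le1+5\eta$. Put

$$S_+=\{|X-1|\le3\eta,\ -1-4\eta\le Y\le1-5\eta\},\qquad S_-=-S_+ .$$

**Lemma 4** *Let $\theta>0$ be small enough, depending on $\eta$. A path starting in $S_+\cup S_-$ stays in $|X|\le1+3\eta$, $|Y|\le1+4\eta$. Within a time depending only on $\eta$ and $\theta$, it visits both $Y=1-5\eta$ and $Y=-1+5\eta$, and afterwards a point with $Y=0$ and $|X-1|<3\eta$.*

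*Proof.* The bound on $X$ is immediate from (6). If $Y>1+4\eta$, then $\sigma=-1$ and $Y$ decreases. Together with symmetry, this gives the bound on $Y$.

Start in $S_+$. Until $Y=1-5\eta$ we have $\sigma=1$, $|X-1|\le2\eta+\eta e^{-t/2}$, and $\dot Y\ge\theta/2$. After that, while $X\ge1/2$,

$$\frac{d}{dt}(Y-2\theta X)=\theta(X+\epsilon_2-2\epsilon_1)\ge\theta/4 .$$

So $X$ falls to $1/2$ within time $O(1/\theta)$. At that moment $Y\ge1-5\eta-2\theta\ge3/4$.

From then on, $\sigma=-1$ as long as $Y\ge2/3$. Hence $X$ reaches $-1+3\eta$ within a further time $2\log(2/\eta)$. For small $\theta$, $Y$ loses less than $1/12$ in this time. The path is now in $S_-$, with $Y\ge2/3$. Repeating the argument with the signs reversed, and continuing, proves the lemma. ∎

## Appendix B: Proof of Theorem 1

**Part (a).** Hermite's equation gives $\psi=kaHe_k+2b(y^2-1)$. So on the sphere, $C$ is a polynomial with spherical gradient $kG$. Put $J(W)=\sum_j|C(w_j)|$. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence, along a solution and almost everywhere,

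$$\dot J=\sum_j\sigma_j\frac{d}{dt}C(w_j)=k\|\dot W\|^2.$$

Thus $J$ increases to a limit $J_\infty$.

Consider the analytic function $L(W,\vartheta)=\sum_j\sin\vartheta_j\,C(w_j)$ on the product of the weight manifold and a torus. At each time, choose $\vartheta_j$ with $\sin\vartheta_j=\sigma_j$. Then $L=J$ and $\partial L/\partial\vartheta_j=\cos\vartheta_j\,C(w_j)=0$. Therefore $\|\nabla L\|=k\|\dot W\|$.

By the Łojasiewicz inequality [11] and compactness, there are $M>0$ and $q\in(0,1)$ such that $|L-J_\infty|^q\le M\|\nabla L\|$ whenever $|L-J_\infty|$ is small. For large times, and while $J<J_\infty$, it follows that

$$-\frac{d}{dt}(J_\infty-J)^{1-q}\ge\frac{1-q}{M}\|\dot W\|.$$

If $J$ reaches $J_\infty$, the solution is constant afterwards. In either case it has finite length, and so it converges.

**Part (b).** For two neurons $u,v$, with signs $\sigma$ and $+1$, system (3) is

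$$\dot u=\sigma G(u)-\Lambda v,\qquad\dot v=G(v)-\Lambda u,\qquad\Lambda=\tfrac12\big(\sigma v^TG(u)+u^TG(v)\big).\tag{7}$$

Take $k<l$ in $\mathcal K$. Fix $\eta=1/100$, and fix $\theta$ as in Lemma 4. Let $\delta\to0$, put $\kappa=\sqrt{1-\delta^2}$ and $m=(1,-1,0)/\sqrt2$, and use the orthonormal frame

$$u_0=\delta m+\kappa e_3,\qquad v_0=(1,1,0)/\sqrt2,\qquad z_0=\kappa m-\delta e_3 .$$

With $B_1=2(l-1)/(l-k)$ and $B_2=0$, define

$$g_i(t)=t\,\big[B_i(\sqrt2t)^{k-2}+(1-B_i)(\sqrt2t)^{l-2}\big]\quad(i=1,2),\qquad\rho=\tfrac12B_1\delta^{k-1}.$$

Choose $g_3$ in the span of $t^{k-1}$ and $t^{l-1}$ so that $C(u_0)=0$ and the derivative of $tg_3(t)$ at $\kappa$ is $(1+\theta)k\rho/\delta$. This $2\times2$ linear system is uniformly invertible as $\kappa\to1$. Hence $g_3(\kappa)=O(\delta^k)$, and the coefficients of $g_3$ are $O(\delta^{k-2})$.

Near $(u_0,v_0)$, use the coordinates

$$X=u^Tv_0/\rho,\qquad Y=\theta\,u^Tz_0/\rho,\qquad N=v^Tz_0/\rho.$$

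The following estimates are uniform for $|X|,|Y|,|N|\le2$.

*The neuron $v$.* We have $g(v_0)=v_0$, so $C(v)>0$. The Jacobian of $g$ at $v_0$ is $\mathrm{diag}(1-l,\,l-1,\,0)$, whose quadratic form vanishes on $v_0^\perp$. Thus $G(v)=-(v-v_0)+o(\rho)$.

*The neuron $u$.* To leading order only $g_1$ contributes to $G(u)$, so

$$G(u)=\sqrt2\rho e_1+o(\rho)=\rho(v_0+z_0)+o(\rho).$$

The derivatives of $C$ at $u_0$ along $v_0$ and $z_0$ are $k\rho+o(\rho)$ and $-\theta k\rho+o(\rho)$. Its radial derivative and its second derivatives are $O(\delta^{k-2})=o(1)$. The radial displacement of $u$ is $O(\rho^2)$. Hence

$$C(u)=k\rho^2\big(X-Y+o(1)\big).$$

Substituting in (7) gives (6) for small $\delta$, together with $\dot N=-N+o(1)$. Let

$$U=\{|X-1|<3\eta,\ |Y|<1/2,\ |N|<1\}.$$

By Lemma 4, every solution from $\overline U$ visits $\{Y>3/4\}$ and $\{Y<-3/4\}$, and then returns to $U$, within bounded time. The transfer in A.3 completes the proof. ∎

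## Appendix C: Proof of Theorem 2

Fix $\beta\le1/100$, small compared with $\varepsilon$, and put $\eta=\beta^2/10$. Small parameters $\delta$ and $\rho$ will be chosen later, in that order. Write

$$\kappa=\sqrt{1-\delta^2},\qquad v_*=(\delta,0,\kappa),\qquad y(t)=1-t^2,\qquad Y(t)=\frac{2y(t)-1}{1-18\beta^2}.$$

Define the model for $t\ge0$ by

$$g_1(t)=\begin{cases}\delta,&\delta/2\le t\le\beta,\\ \rho/t+\rho^2,&t\ge2\beta,\end{cases}\qquad\qquad g_3(t)=\kappa\min\{2(t-\beta)_+^2,\,1\},$$

$$g_2(t)=\begin{cases}0,&t\le\beta,\\ -\dfrac{\rho}{t}-\dfrac{\rho^2}{t}\Big(\kappa\sqrt{y(t)}+\dfrac{\rho\delta^2Y(t)}{\kappa\sqrt{y(t)}}\Big),&2\beta\le t\le\sqrt{1-4\beta^2}.\end{cases}$$

Set $g_1(0)=0$, interpolate linearly across the gaps, continue $g_2$ as a constant up to $1$, and extend all three functions oddly. The model is invariant under coordinate reflections, sign changes of the neurons, and their exchange.

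When $\rho=0$, each $tg_i(t)$ is non-negative. Then $C\ge0$, and $C(w)=0$ implies $g(w)=0$. So in that case the model is a Lipschitz gradient flow, with both signs equal to $+1$.

**Equations near $v_*$.** Complete the neurons $u,v$ to an orthonormal frame $u,z,v$. Write

$$v_*=au+bz+cv,\qquad r=\sqrt{a^2+b^2}.$$

Suppose that $\delta/2\le v_1\le\beta$, $|v_2|\le\beta$ and $v_3>0$. (If $\delta=0$, the first condition can be replaced by $|v_1|\le\beta$.) Then $g(v)=v_*$ and $C(v)=c>0$. From (7) we get

$$\dot a=\sigma b\,z^TG(u)+\tfrac c2\big(\sigma v^TG(u)-a\big),\qquad\dot b=-\sigma a\,z^TG(u)-cb.\tag{8}$$

**Step 1: one neuron approaches $e_3$.** Let $\delta=\rho=0$. Put $\omega=(u_3,v_3)$ and $h=(g_3(u_3),g_3(v_3))$. Then

$$\dot\omega=\big(1-\tfrac12\|\omega\|^2\big)h-\tfrac12(\omega^Th)\omega.$$

Exclude initial values of measure at most $\beta$, and use the symmetries. We may then assume $0<|u_3|<v_3$ and $v_3>\beta$.

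In this region $g_3(u_3)/u_3<g_3(v_3)/v_3$. If $g_3(v_3)<1$, this follows from the monotonicity of $(t-\beta)_+^2/t$. Otherwise it follows from $g_3(u_3)/u_3<2|u_3|\le1/v_3$. So $|u_3|/v_3$ strictly decreases.

The potential of the gradient flow is positive and non-decreasing, which keeps $v_3$ bounded away from $\beta$. Limit points are equilibria, so they have $u_3=0$. There $\dot v_3=g_3(v_3)(1-v_3^2)$, so they also have $v_3=1$. Thus $v\to e_3$.

Eventually $G(u)=0$, and (7)–(8) reduce to

$$\dot a=-ca/2,\qquad\dot b=-cb,\qquad\|\dot u\|=|a|/2.\tag{9}$$

Here $a=u_3$, which never vanishes. Hence $b/a\to0$, and $u$ converges to a point on the equator. The flow commutes with rotations about $e_3$, so for a uniformly random start this point is uniformly distributed.

It follows that there are a time $t_0$ and a compact set $K$ of initial values, of measure $1-O(\beta)$, such that at time $t_0$, up to the symmetries,

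$$c>0,\quad r<\beta/10,\quad a<0,\quad|b|<\beta|a|,\quad u_1,u_2>5\beta.\tag{10}$$

By Lemma 1 and compactness, (10) still holds for some small $\delta\in(0,\beta/10)$, with $\rho=0$. Fix this $\delta$.

**Step 2: that neuron approaches $v_*$.** Keep $\rho=0$. As long as $a<0$, $|b|\le\beta|a|$ and $u_1\ge4\beta$, we have

$$cv_1=\delta-au_1-bz_1\ge\delta .$$

If also $r<\beta/10$, then $g(v)=v_*$ and $G(u)=0$, so (9) applies. Under (9), $a$ keeps its sign, $|b/a|$ and $r$ decrease, and $u$ moves by less than $\beta/5$ in total. These conditions therefore persist, and $r\to0$ uniformly on $K$.

Let $r_1\le\delta/4$ be small enough for the estimates in Step 3. At some time $t_1$, all solutions from $K$ satisfy

$$c>0,\quad r<r_1,\quad a<-a_0,\quad u_1,u_2>4\beta,\tag{11}$$

for some $a_0>0$. By Lemma 1, (11) remains true for all small $\rho>0$.

**Step 3: the other neuron oscillates.** Put

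$$y=y(u_2),\qquad Y=Y(u_2),\qquad X=\frac{\kappa\sqrt y}{\rho\delta}\,a.$$

We work in the region where $r\le r_1$, $|Y|\le1+5\eta$, and $c,u_1,u_2>0$. Constants may depend on $\beta$ and $\delta$, but not on $r_1$ or $\rho$. In this region,

$$8\beta^2\le y\le1-8\beta^2,\qquad u_1=\delta a+\kappa\sqrt{y-a^2}>2\beta,\qquad|u_3|<\beta,$$

and $g(v)=v_*$. The terms $\pm\rho$ in $C(u)=u_1g_1(u_1)+u_2g_2(u_2)$ cancel, leaving

$$C(u)=\frac{\rho^3\delta^2}{\kappa\sqrt y}(X-Y+\epsilon_3),\qquad\epsilon_3=-\frac{\kappa^2\sqrt y}{\rho\delta^2}\big(\sqrt y-\sqrt{y-a^2}\big).$$

Thus $\epsilon_3\le0$ and $\epsilon_3=O(\rho X^2)$. Moreover,

$$G(u)=\rho\,(1/u_1,\,-1/u_2,\,0)+O(\rho^2),\qquad v^TG(u)=\frac{\rho\delta}{\kappa\sqrt y}+O(\rho^2+\rho r).$$

Put $\theta=4\rho/(1-18\beta^2)$. Using $v_2=O(r)$ and $c=1+O(r^2)$ in (7) and (8), we obtain

$$\dot r\le-r/4+O(\rho),$$

$$\dot Y=\theta\sigma+O(\rho^2+\rho r+r|a|),$$

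$$\dot X=\tfrac12(\sigma-X)+O(\rho+r+r^2|X|).$$

Take $r_1$ small, and then $\rho$ small. The condition $r<r_1$ then persists, and the error in $\dot X$ is at most $\eta(1+|X|)/4$. When $|X|\le2$ we have $a=O(\rho)$, so (6) holds.

At time $t_1$, (11) gives $|Y|<1-14\beta^2$ and $-O(1/\rho)\le X<-2$. While $Y\ge-1+5\eta$, we keep $\sigma=-1$ and $X\le-1+3\eta$, because $\epsilon_3\le0$. Until $X$ reaches $-1-3\eta$, we have $\dot X\ge(-1-X)/4$. This takes time $O(\log(1/\rho))$, during which $Y$ changes by $O(r_1^2+\rho\log(1/\rho))<\beta^2$. So the path enters $S_-$, and Lemma 4 applies.

Let $U$ be the part of our region where $r<r_1$, $|X-1|<3\eta$ and $|Y|<1/2$. Every solution from $K$ enters $U$, or one of its finitely many symmetric copies, within bounded time. Every solution from $\overline U$ visits both $Y=\pm(1-5\eta)$ and then returns to $U$, within bounded time.

At these two visits, $1-y\le10\beta^2$ and $y\le10\beta^2$, respectively. So $\|u-e_1\|<5\beta$ at one of them, and $\|u-e_2\|<5\beta$ at the other. Throughout, $\|v-e_3\|<\beta$. These properties are open, and the transfer in A.3 proves the theorem. ∎

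## Appendix D: Proof of Theorem 3

Decrease $\varepsilon$ so that the closed $\varepsilon$-neighbourhood $D'$ of $D$ lies in $(0,\infty)^d$, and that of $Z^T(D)$ lies in $\mathrm{int}\,D$. Say that a path $r$ *tracks* $Z$ if

$$\sup_{t\le T}\|r(t)-Z^t(r(0))\|<\varepsilon.$$

Among paths starting in $D$, this property is open, and it implies $r(T)\in\mathrm{int}\,D$.

**Step 1: one signal drives $d$ amplitudes.** Write $\zeta_j=r_je^{i\vartheta_j}\in\mathbb C$ for $j=1,\dots,d$. Take a real $C^1$ function $\Phi$ on $\mathbb C^d$ with $\Phi(\zeta)=2\sum_lZ_l(r)\cos\vartheta_l$ for $r\in D'$. Consider

$$\dot\zeta_j=ij\Omega\,\zeta_j+h,\qquad h\in\mathbb R,\quad|h-\Phi(\zeta)|\le\eta .$$

While $r\in D'$, we have $\dot\vartheta_j=j\Omega+O(1)$, and

$$\dot r_j=Z_j(r)+\sum_{l\ne j}Z_l(r)\cos(\vartheta_l-\vartheta_j)+\sum_lZ_l(r)\cos(\vartheta_l+\vartheta_j)+O(\eta).$$

The functions $r_j$ and $\vartheta_j-j\Omega t$ are Lipschitz, uniformly in $\Omega$. Integration by parts therefore bounds the time integrals of both sums by $O(1/\Omega)$ on $[0,T]$. By Gronwall's inequality, we can fix $\Omega$ large and $\eta$ small so that every such path with $r(0)\in D$ tracks $Z$.

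**Step 2: one relay produces the signal.** Let $m=2d+1$, and consider

$$\dot\xi_a=\sigma-a\xi_a\quad(a=1,\dots,m),\qquad\sigma\in\mathrm{Sgn}\,\varphi(\xi).\tag{12}$$

The linear part is controllable from $\sigma$, since its eigenvalues are distinct and each mode receives the input. The $m$-dimensional real system $\dot\zeta_j=ij\Omega\zeta_j+h$, $\dot h=\sigma$ is controllable for the same reason.

Two controllable single-input systems of equal dimension differ only by a linear change of coordinates and a linear feedback [14]. Hence there are linear coordinates $(\zeta,h)$ in which (12) becomes

$$\dot\zeta_j=ij\Omega\,\zeta_j+h,\qquad\dot h=\ell(\zeta,h)+B\sigma ,$$

with $\ell$ linear. Rescaling the coordinates makes $B$ as large as we wish, without changing $\ell$.

Choose $\varphi=\Phi(\zeta)-h$. On the set where $r\in D'$ and $|\varphi|\le2\eta$, we have $\dot\varphi=-B\sigma+O(1)$, uniformly in $B$. For large $B$, $|\varphi|$ therefore decreases at rate at least $1$ whenever it is non-zero.

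Put $U_0=\{r\in\mathrm{int}\,D,\ |\varphi|<\eta\}$. By Step 1, every solution of (12) from $\overline{U_0}$ tracks $Z$ and lies in $U_0$ at time $T$. For large $B$, the set $\overline{U_0}$ lies inside the invariant cube $[-2,2]^m$. By Lemma 1, the same conclusions hold for $\Delta$-solutions in this cube, for some $\Delta>0$.

**Step 3: the network contains the relay.** Approximate $\varphi$ uniformly on the cube by a polynomial $\tilde\varphi$. Number the neurons $0,\dots,n-1$, so that neuron $0$ is the $w_1$ of the theorem. For large $n$, we can choose $W^0=(w_0^0,\dots,w^0_{n-1})\in SO(n)$ with two properties:

1. The entries in each row are non-zero and have distinct absolute values.
2. There are polynomials $q_i$ in one variable with $\tilde\varphi(\xi)=\sum_iq_i\big(\sum_{a=1}^mW^0_{ia}\xi_a\big)$.

To see this, recall that the powers of finitely many linear forms span all polynomials up to any given degree. An invertible linear change of variables preserves this spanning property, and can make the columns of the coefficient matrix orthonormal. So for large $n$, spanning holds at some point of $SO(n)$, and hence outside a proper algebraic subset. Property 1 also holds outside such a subset.

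Put $V=2\sum_{a=1}^mw_a^0$, which is orthogonal to $w_0^0$. For small $\rho$, property 1 lets us choose odd continuous $g_i$ such that

$$g_i(W^0_{ia}+\rho t)=2aW^0_{ia}\quad(a\ge1),\qquad g_i(W^0_{i0}+\rho t)=\rho V_i+\rho^{3/2}\,q_i(t)/W^0_{i0},$$

for all $|t|\le3n$.

Use the local coordinates $X_{ab}=(w_a^0)^Tw_b/\rho$ for $a>b$, in the range $|X_{ab}|\le2$. Extend $X$ to a skew-symmetric matrix, so that $W=W^0(I+\rho X)+O(\rho^2)$.

For $a\ge1$ we have $g(w_a)=2aw_a^0$, so these neurons have sign $+1$. For neuron $0$, we have $g(w_0)=\rho V+O(\rho^{3/2})$. Since $V^Tw_0^0=0$,

$$\rho^{-3/2}C(w_0)=\sum_iq_i\Big(\sum_{a\ge1}W^0_{ia}X_{a0}\Big)+O(\rho^{1/2}).\tag{13}$$

For a square network, (3) says that

$$w_a^T\dot w_b=\tfrac12\big(\sigma_b\,w_a^Tg(w_b)-\sigma_a\,w_b^Tg(w_a)\big).$$

Up to errors $O(\rho^{1/2})$, this gives

$$\dot X_{a0}=\sigma_0-aX_{a0}\quad(1\le a\le m),\qquad\dot X_{ab}=-(a+b)X_{ab}\quad\text{for all other }a>b.\tag{14}$$

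Set $\xi_a=X_{a0}$ for $a\le m$, and collect the remaining coordinates in a vector $\xi'$. Let

$$U=\{\xi\in U_0,\ \|\xi'\|<\eta'\}.$$

Choose first the error of $\tilde\varphi$, then $\eta'$, and then $\rho$ sufficiently small. By (14), a solution from $\overline U$ keeps $\xi$ in the cube, and has $\|\xi'\|<\eta'$ at all positive times. By (13) and property 2, its switching function is uniformly close to $\varphi(\xi)$. So $\xi$ is a $\Delta$-solution of (12) on $[0,T]$.

By Step 2, $r$ tracks $Z$, and the network is back in $U$ at time $T$. Each $\zeta_j$ is a linear function of $\xi$, and hence of the weight vector of neuron $0$. The read-out therefore has the stated form, and $R(U)=\mathrm{int}\,D$. The transfer in A.3 completes the proof. ∎
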